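# Half the Nash Product: The Worst-Case Price of Truthfully Rationing One Resource under Scaled Demand

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sequential resource allocation, incentive compatibility, Nash social welfare, lower bounds.

## Summary

The meta-algorithm SAMA of Zeng et al. (2025) extrapolates each request to the rest of the horizon and passes the result to a one-shot mechanism. We ask how well any method can carry over that mechanism's welfare and incentives together. We study *scaled demand*, in which an agent's demand is a private multiple of a public time profile. Extrapolation is exact in this model, so any loss comes from incentives. We measure welfare on scaled demand and, like Zeng et al., require incentive compatibility on every demand path.

## Contribution(s)

1. For one resource, the best worst-case fraction of the optimal Nash product that can be guaranteed with incentive ratio $\gamma$, over all numbers of agents and all profiles, is exactly $\gamma/(1+\gamma)$. For truthful mechanisms it is $1/2$.
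   **Context:** In this model, any two of truthfulness, optimality and sequential operation can be achieved together.
2. We characterize the truthful single-resource mechanisms that have a truthful sequential counterpart. We also find the exact budget reduction that suffices for every one-shot mechanism, with any number of resources.
   **Context:** The earlier guarantee assumes a correction property that no mechanism making a useful allocation satisfies.

## Abstract

We study payment-free sequential allocation when each agent's demand is a private multiple of a public time profile and incentive constraints apply to all demand paths. For one divisible resource, we construct a truthful mechanism that obtains half of the hindsight-optimal product of utilities, for any number of agents, horizon and profiles. No larger constant is possible as the number of agents and the horizon grow. If misreporting may multiply an agent's utility by $\gamma$, the optimal constant is $\gamma/(1+\gamma)$. For fixed profiles, truthfulness costs nothing if and only if the fractions of demand still to come always differ across agents by a factor of at most two. With several resources, every truthful one-shot mechanism can be made sequential after dividing its budget by $1+D$, where $D$ is the largest Kolmogorov distance between two profiles. This factor is also optimal. We extend the single-resource construction to demand that is only approximately scaled.

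## 1 Introduction

A supplier who serves some agents early must decide how much stock to keep for those who come later. The natural evidence is what the later agents have requested so far. SAMA (Zeng et al., 2025) uses this evidence by dividing each request by the share of the agent's remaining demand that is expected now.

This gives agents a way to reserve stock. A small early request secures a large later allocation, and an agent who truthfully requests nothing may find the stock gone. A truthful mechanism must therefore keep stock for an agent even when that agent's own reports indicate that none is needed. We determine how much it must keep.

Zeng et al. suggest that some dependence on the horizon may be unavoidable without assumptions on how demand varies over time. We identify the relevant assumption for scaled demand. What matters is how far the agents' time profiles are out of step.

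### Main Contributions

All welfare statements concern scaled demand, except in the last item.

- For one resource, we prove matching bounds of $\gamma/(1+\gamma)$ on the worst-case fraction of the Nash product attainable with incentive ratio $\gamma$ (Theorem 3). The lower bound is asymptotic in the number of agents. It also covers randomized mechanisms that know the prior.
- We give a necessary and sufficient condition for a truthful single-resource mechanism to carry over (Theorem 1). For proportional fairness it becomes a factor-two threshold (Theorem 2).
- For any number of resources, we give a meta-algorithm whose exploitability does not grow with the horizon and whose budget reduction is optimal (Theorem 4).
- For one resource, we show that the construction tolerates noise (Theorem 5).

### 1.1 Related Work

Sinclair et al. (2021) and Hassanzadeh et al. (2023) study sequential fair allocation with truthful agents. Manshadi et al. (2023) allow correlated demands, and our hard instance has the same nested scenarios as theirs. Their bound comes from uncertainty about the scenario, whereas our scenario is revealed in the first interval.

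The closest work with strategic demand, besides Zeng et al. (2025), is by Salamat et al. (2026). They characterize truthful rules when each agent is visited once and demands are independent. The manipulation studied here requires an agent to report more than once. For supply that expires each period, Freeman et al. (2018) show that dynamic max-min fairness is manipulable, and Fikioris et al. (2021) place its single-resource incentive ratio between $\sqrt2$ and $3/2$. Our lower bounds concern all mechanisms for a storable budget.

We borrow three techniques. Yin et al. (2022) stop allocating when reports look inconsistent. Guo & Conitzer (2009) chain constraints along nested profiles to obtain worst-case bounds for redistribution mechanisms. Token buckets are standard in networking (Cruz, 1991).

## 2 Problem Formulation – Sequential Allocation with Scaled Demand

A supplier has a budget $B>0$ for $N\ge2$ agents over $T\ge2$ intervals. Agent $i$ has demand $x_i^t\ge0$ in interval $t$. A *sequential mechanism* chooses $a_i^t\ge 0$ from the reports in intervals $1,\dots,t$. It never exceeds a reported demand and allocates at most $B$ in total. The utility of agent $i$ is $\sum_t\min\{a_i^t,x_i^t\}$.

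There is one resource except in Theorem 4. Valuations then only rescale utilities, so we set them to one.

**Definition 1 (Scaled Demand)** *Each agent has a public profile $w_i^t>0$ with $\sum_t w_i^t=1$. Demand is scaled if $x_i^t=\theta_iw_i^t$ for some $\theta\in\mathbb R_+^N$. We write*
$$W_i^t=\sum_{s\le t}w_i^s,\qquad \tau_i^t=1-W_i^t .$$

Thus $\tau_i^t$ is the fraction of demand still to come after interval $t$.

### 2.1 Mechanism Design Objectives

**Definition 2 (NSW Ratio)** *The Nash social welfare (NSW) is the product of the utilities of the agents with positive demand. The ratio $R(\theta)$ is the mechanism's NSW on truthfully reported scaled demand $\theta$, divided by the hindsight optimum.*

**Definition 3 (Exploitability and Incentive Ratio)** *A mechanism has exploitability at most $\epsilon$ if, for all demand paths, no agent gains more than $\epsilon$ by changing its whole sequence of reports. It has incentive ratio at most $\gamma\ge1$ if no such change multiplies the agent's utility by more than $\gamma$. It is truthful if $\epsilon=0$.*

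This is the full exploitability of Zeng et al. (2025), which ranges over all paths. Our lower bounds use it on a few paths that are not scaled, however unlikely those paths may be.

### 2.2 One-shot Allocation

A *cap rule* has the form
$$f_i(\theta)=\min\{\theta_i,c_i(\theta_{-i})\},\qquad 0\le c_i\le B,\qquad \sum_if_i(\theta)\le B .$$
Every deterministic truthful one-shot mechanism is a cap rule: take $c_i$ to be the supremum of what agent $i$ can obtain.

Proportional fairness (PF) is the uniform rule of Sprumont (1991). It maximizes NSW, and its cap solves $c_i+\sum_{j\ne i}\min\{\theta_j,c_i\}=B$. A supplier who saw all reports in advance could apply it to total demands and be both truthful and optimal.

If incentives are ignored, sequential operation is also free. With its confidence parameter set to zero, SAMA extrapolates a scaled request to exactly the remaining demand. By induction on $t$, SAMA(PF) then allocates $w_i^tf_i^{PF}(\theta)$ in interval $t$, so $R(\theta)=1$.

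**Example 1** *Let $B=1$, $w_1=(0.9,0.1)$ and $w_2=(0.1,0.9)$, and let $\theta_1=1$. Consider any mechanism with $R\equiv1$. If agent 2 first reports zero, agent 1 receives $0.9$ at once. An agent 2 with true demand $(0,0.45)$ therefore gets at most $0.1$. Reporting $(0.05,0.45)$ gets it $0.45$.*

**Why do the earlier guarantees not apply?** Theorems 2 and 3 of Zeng et al. assume a correction property, their Eq. (9). It requires that the gap in an agent's utility between two allocation histories not grow after one more allocation. Compare the empty history with one in which another agent has consumed the entire budget. The gap is zero, and nothing remains to allocate in the second history. The agent must therefore receive nothing in the first history either. Imposed on all pairs of histories, the property allows no useful allocation.

## 3 Meta-Algorithm for Scaled Demand

Let $\hat\theta_i=x_i^1/w_i^1$, computed from the first report. Agent $i$ is *on schedule through $t$* if it reports $\hat\theta_iw_i^s$ in every interval $s\le t$.

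**Algorithm 1** (input: a cap rule $c$). In interval $t$, with remaining budget $b^t$, allocate
$$a_i^t=\begin{cases}\min\{x_i^t,\ w_i^tc_i(\hat\theta_{-i}),\ b^t\}&\text{if every } j\ne i \text{ is on schedule through } t,\\ 0&\text{otherwise.}\end{cases}$$

An agent's own reports never change its cap. The only danger is that stock runs out when its demand rises unexpectedly. We measure this by the *load*
$$\operatorname{load}(c)=\sup_{\theta,\ i,\ 1\le t\le T}\Big\{\sum_jW_j^tf_j(\theta)+\tau_i^tc_i(\theta_{-i})\Big\}.\tag{1}$$
The first term is what has been consumed. The second is what one agent could still claim.

**The reserve rule.** Given $\gamma\ge1$, put $\alpha=\gamma/(1+\gamma)$. For a water level $L\ge0$, define
$$\kappa_i(L;\theta_{-i})=\min\Big\{L,\ \min_{1\le t<T}\frac{\alpha L+\gamma\sum_{j\ne i}\tau_j^t\min\{\theta_j,\alpha L\}}{\tau_i^t}\Big\}.\tag{2}$$
Let $L(\theta)$ solve
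$$\Phi(L;\theta):=(1-\alpha)L+\sum_j\min\{\theta_j,\kappa_j(L;\theta_{-j})\}=B,\tag{3}$$
and set $f_i(\theta)=\min\{\theta_i,\kappa_i(L(\theta);\theta_{-i})\}$.

For $\gamma=1$, this is water-filling with half a share left unused. It also lowers the caps of the latest agents, whose claims cannot be covered by stock still owed to others.

## 4 Theoretical Guarantees

A sequential mechanism has *shortfall* at most $\delta$ from $f$ if it gives every agent $i$ at least $f_i(\theta)-\delta$ on every scaled demand $\theta$. All proofs are in the supplementary material.

**Theorem 1 (Which Mechanisms Carry Over)** *Let $f$ be a cap rule with caps $c$.*

*(a) Algorithm 1 allocates exactly $f(\theta)$ on scaled demand and has exploitability at most $(\operatorname{load}(c)-B)^+$.*

*(b) Every sequential mechanism with exploitability $\epsilon$ and shortfall $\delta$ from $f$ satisfies $N(\epsilon+\delta)\ge\operatorname{load}(c)-B$.*

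*In particular, $f$ has a truthful sequential counterpart if and only if $\operatorname{load}(c)\le B$.*

For PF, the condition does not depend on the number of agents.

**Theorem 2 (Incentives at Optimal Welfare)** *Let $K=\max_{i\ne j,\,1\le t<T}\tau_i^t/\tau_j^t$. The least incentive ratio of a sequential mechanism with $R\equiv1$ is exactly $\max\{1,K/2\}$.*

For example, take one agent with a constant profile and one with a nondecreasing profile. Truthfulness is free exactly when the second agent's final demand rate is at most twice its average rate. Our main theorem determines the loss for the worst profiles.

**Theorem 3 (Nash Social Welfare)** *Let $\gamma\ge1$.*

*(a) For all $N$, $T$ and profiles, Algorithm 1 with the reserve rule has incentive ratio at most $\gamma$, and*
$$R(\theta)\ge\frac{\gamma}{1+\gamma}\quad\text{for all }\theta.$$

*(b) For every $N\ge2$ there are profiles with $T=N+1$ and a prior on $\theta\in\{0,B\}^N$ such that every mechanism with incentive ratio at most $\gamma$ satisfies*
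$$\mathbb E[\log R(\theta)]\le\log\frac{\gamma}{1+\gamma}+\frac{3+\log N}{N}.$$
*This includes mechanisms that know the prior, and randomized mechanisms whose incentive ratio is measured in expected utility.*

The constant concerns the product of utilities, which is the objective of Zeng et al. The guarantee for the geometric mean is its $N$-th root. The prior in (b) is correlated across agents. The resulting bound on $\inf_\theta R(\theta)$ does not depend on the prior.

**Remark 1** *Algorithm 1 stops serving agents who stay on schedule when another agent does not. Some such penalty is necessary. Suppose an on-schedule agent always received at least its allocation under the scaled demand $\hat\theta$. Then, on the profiles of Theorem 3(b), incentive ratio $\gamma$ would force $\inf_\theta R(\theta)\le\gamma/N+N^{-3}$.*

Now allow $M$ resources, budgets $B\in\mathbb R_+^M$ and private valuations reported once. The utility is $\sum_{t,m}v_{i,m}\min\{a_{i,m}^t,x_{i,m}^t\}$, and scaled demand means $x_{i,m}^t=\theta_{i,m}w_i^t$.

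**Theorem 4 (Arbitrary One-Shot Mechanisms)** *Let $D=\max_{i,j,t}(\tau_i^t-\tau_j^t)$. For every one-shot mechanism $f$ with budget $B/(1+D)$ and exploitability $\epsilon$, some sequential mechanism with budget $B$ reproduces $f$ on scaled demand and has exploitability at most $\epsilon$. For all profiles, the statement fails if $1+D$ is replaced by a smaller number, even when $M=1$ and $\epsilon=0$.*

Since $D<1$, half the budget always suffices. The exploitability is $\epsilon$, compared with the earlier bound of $T\epsilon$.

Finally, we return to one resource and add noise. Call demand *$\eta$-close to $\theta$* if $|\sum_{s\le t}x_i^s-\theta_iW_i^t|\le\eta$ for all $i,t$. Let $\omega=\min_{i,j,t}W_i^t/W_j^t$.

**Theorem 5 (Noisy Demand)** *Let the caps $c_i$ be $\Lambda$-Lipschitz in the $\ell_1$ norm, with $\Lambda\ge1$, and put $\Delta=2N\Lambda\eta/\omega$. If $\operatorname{load}(c)\le B-7N\Delta$, then some truthful sequential mechanism gives every agent at least $f_i(\theta)-\eta$ whenever demand is $\eta$-close to $\theta$.*

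**Corollary 1** *Measure the shortfall $\delta$ from $f^{PF}(\theta)$ over all $\eta$-close demands. If $K\le2$, some truthful mechanism has $\delta\le15N^2\eta/\omega$. If $K>2$, every mechanism has $\epsilon+\delta\ge GB/N$, where $G=\max_{i,j,t}(\tau_i^t/2-\tau_j^t)>0$.*

Suppose that, given $\theta$, demands are independent over time, lie in $[0,\bar x]$ and have means $\theta_iw_i^t$. By Hoeffding's maximal inequality, they are $\eta$-close with probability at least $1-\xi$ for $\eta=\bar x\sqrt{(T/2)\log(2N/\xi)}$. Now fix $N$, $\omega$, $\bar x$ and $\xi$, and let $B=\Theta(T)$. Below the threshold, the corollary gives exact truthfulness with shortfall $O(\sqrt T)$. For fixed $G>0$, it gives $\epsilon+\delta=\Omega(T)$.

## 5 Numerical Illustration

Table 1 evaluates the reserve rule with $\gamma=1$ on the profiles of Example 1. The entries are computed exactly from (2) and (3).

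| $\theta$ | $L(\theta)$ | Allocation | Unused budget | $R(\theta)$ |
|---|---|---|---|---|
| $(1,0)$ | $2/3$ | $(2/3,\ 0)$ | $1/3$ | $2/3$ |
| $(0,1)$ | $18/19$ | $(0,\ 10/19)$ | $9/19$ | $10/19$ |
| $(1,1)$ | $9/19$ | $(9/19,\ 11/38)$ | $9/38$ | $198/361$ |

Table 1: The truthful reserve rule in a two-agent system.

Here $K=9$. Every mechanism with $R\equiv1$, including SAMA(PF), therefore has incentive ratio at least $4.5$.

## 6 Conclusion & Future Work

Under scaled demand, the obstacle to truthful sequential allocation is the stock that one agent could still claim. For one resource, covering this claim costs half of the Nash product in the worst case. Our welfare guarantees need public profiles and scaled or nearly scaled demand. The optimal constants for private profiles, and for expected welfare under independent priors, remain open.

# Supplementary Materials

## 7 Preliminaries – Incentives of Algorithm 1

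Write $\ell^t(\theta)=B-\sum_jW_j^tf_j(\theta)$. This is the stock left after interval $t$ when everyone is on schedule.

**Lemma 1** *Algorithm 1 is feasible, allocates $f(\theta)$ on scaled demand, and has exploitability at most $(\operatorname{load}(c)-B)^+$. Its incentive ratio is at most $\gamma$ if*
$$\tau_i^tc_i(\theta_{-i})\le\gamma\,\ell^t(\theta)\quad\text{for all }\theta,i,t.\tag{4}$$

*Proof.* While everyone is on schedule, agent $j$ receives $w_j^tf_j(\hat\theta)$, and these amounts sum to at most $B$. Afterwards at most one agent is served, and never beyond the remaining budget.

Fix the reports of the agents other than $i$, and let $E$ be the set of intervals through which they are all on schedule. Neither $E$ nor $c_i=c_i(\hat\theta_{-i})$ depends on the reports of $i$. Hence no report gives $i$ more than
$$U=\sum_{t\in E}\min\{x_i^t,w_i^tc_i\}.$$

Under truthful reporting, let $s\ge1$ be the last interval through which everyone is on schedule, and put $P=W_i^sf_i(\hat\theta)$. If $s+1\notin E$, agent $i$ receives $U$. Otherwise it is the only agent served after $s$, so it receives $\min\{U,P+\ell^s(\hat\theta)\}$.

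Since $U\le P+\tau_i^sc_i$, the gain from lying is at most $(\tau_i^sc_i-\ell^s(\hat\theta))^+\le(\operatorname{load}(c)-B)^+$. Under (4), we also have $U\le\gamma(P+\ell^s(\hat\theta))$. ∎

## 8 Proof of Theorems

### 8.1 Proof of Theorem 1

Part (a) is in Lemma 1. For (b), fix $\theta$ and write $c_j=c_j(\theta_{-j})$.

Suppose the agents other than $j$ report their scaled demands and $j$ reports $c_jw_j$. Agent $j$ then receives at most $c_jw_j^s$ in each interval $s$, and at least $c_j-\delta$ in total. Whatever its true path $x_j$ is, this report gives it utility at least $\sum_s\min\{x_j^s,c_jw_j^s\}-\delta$. Truthful reporting must therefore give it at least
$$\sum_s\min\{x_j^s,c_jw_j^s\}-\delta-\epsilon.\tag{5}$$

Fix $i$ and $t$. For $j\ne i$, apply (5) to the path that equals $\theta_jw_j$ through $t$ and is zero afterwards. Allocations through $t$ cannot depend on later reports. So on scaled demand $\theta$, agent $j$ receives at least $W_j^tf_j(\theta)-\delta-\epsilon$ by interval $t$.

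Now let agent $i$ have the path that equals $\theta_iw_i$ through $t$ and $c_iw_i$ afterwards. The other agents' allocations through $t$ are unchanged. By (5), agent $i$ receives at least $W_i^tf_i(\theta)+\tau_i^tc_i-\delta-\epsilon$. Summing over agents gives
$$\sum_jW_j^tf_j(\theta)+\tau_i^tc_i-N(\delta+\epsilon)\le B.$$
Take the supremum over $\theta$, $i$ and $t$. ∎

### 8.2 Proof of Theorem 2

*Lower bound.* Fix $i\ne j$ and $t<T$. Let $\theta_j=B$, and let all agents other than $i$ and $j$ have zero demand. If $\theta_i=0$, optimality requires serving $j$ in full, which leaves $\tau_j^tB$ after interval $t$. If $\theta_i=B/2$, it requires serving $i$ in full.

Give $i$ the true path that is zero through $t$ and $(B/2)w_i$ afterwards. Truthful reporting yields at most $\tau_j^tB$, while reporting $(B/2)w_i$ throughout yields $\tau_i^tB/2$. Thus the incentive ratio is at least $K/2$.

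*Upper bound.* We verify (4) for PF with $\gamma=\max\{1,K/2\}$. Put $F=\sum_{j\ne i}f_j(\theta)$. Since $\gamma\tau_j^t\ge\tau_i^t/2$ and $\gamma\ge1\ge\tau_i^t$,
$$\gamma\ell^t(\theta)=\gamma(B-F-f_i)+\gamma\tau_i^tf_i+\gamma\sum_{j\ne i}\tau_j^tf_j\ \ge\ \tau_i^t(B-F/2).$$
It remains to show that $c_i\le B-F/2$. This is clear if $c_i\le B/2$. If $c_i>B/2$, the equation defining the PF cap forces $\theta_j<c_i$ for every $j\ne i$. Then $c_i=B-\sum_{j\ne i}\theta_j\le B-F$. ∎

### 8.3 Proof of Theorem 3

Let $\psi(z)=z-1-\log z$. This function is convex and nonnegative, with $\psi(1)=0$. Note that $\alpha\ge1/2$ and $\gamma(1-\alpha)=\alpha$.

**Part (a), step 1: the reserve rule is a cap rule.** By (2), $\alpha L\le\kappa_i\le L$, and $\kappa_i$ is continuous and nondecreasing in $L$ and in each $\theta_j$. Hence $\Phi$ is nondecreasing in $\theta$, and it increases continuously and strictly from $0$ to $\infty$ in $L$. So $L(\theta)>0$ is well defined and nonincreasing in $\theta$.

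Let $L_i$ be the level obtained with $\theta_i=\infty$, and put $c_i=\kappa_i(L_i;\theta_{-i})$. There are two cases.

- If $\theta_i\ge c_i$, then also $\theta_i\ge\alpha L_i$. Every term of $\Phi(L_i;\theta)$ then has the same value as when $\theta_i=\infty$. Thus $L(\theta)=L_i$ and $f_i=c_i$.
- If $\theta_i<c_i$, then $\kappa_i(L(\theta);\theta_{-i})\ge c_i>\theta_i$, so $f_i=\theta_i$.

In both cases $f_i=\min\{\theta_i,c_i\}$.

**Step 2: incentives.** Write $L=L(\theta)$. By (3), $\ell^t(\theta)=(1-\alpha)L+\sum_j\tau_j^tf_j$, and $f_j\ge\min\{\theta_j,\alpha L\}$. Therefore
$$\gamma\ell^t(\theta)\ge\alpha L+\gamma\sum_{j\ne i}\tau_j^t\min\{\theta_j,\alpha L\}\ge\tau_i^t\kappa_i(L;\theta_{-i})\ge\tau_i^tc_i .$$
This is (4), so Lemma 1 applies.

**Step 3: only the lowered caps and the reserve cause a loss.** Sums in this step run over agents with $\theta_j>0$. Let $a^*$ be the optimal allocation and put $m_j=\min\{\theta_j,L\}$. The function $\log a-a/L$ is maximized over $(0,\theta_j]$ at $m_j$. Since $\sum_ja_j^*\le B$,
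$$\sum_j\log a_j^*\le\sum_j\Big(\log m_j-\frac{m_j}L\Big)+\frac BL.$$
Substituting $B=(1-\alpha)L+\sum_jf_j$ gives
$$-\log R\le1-\alpha+\sum_j\Big(\log\frac{m_j}{f_j}-\frac{m_j-f_j}{L}\Big).$$

Call agent $j$ *cut* if $f_j<m_j$. Only cut agents contribute to the sum. For a cut agent, put $z_j=f_j/L=\kappa_j/L\in[\alpha,1)$. Replacing $m_j$ by $L$ can only increase its term, so
$$-\log R\le1-\alpha+\sum_{j\text{ cut}}\psi(z_j).\tag{6}$$

**Step 4: the cuts total at most $1-\alpha$.** Every cut agent has $\theta_j>\alpha L$, and its inner minimum in (2) is attained at some $t_j$. As $\gamma\ge1$,
$$z_j\tau_j^{t_j}\ge\alpha\Big(1+\sum_{k\text{ cut},\,k\ne j}\tau_k^{t_j}\Big).\tag{7}$$
In particular, $\tau_j^{t_j}>1/2$. Number the cut agents so that $t_1\ge t_2\ge\cdots$, and recall that $\tau_k^t$ decreases in $t$.

A third cut agent would satisfy $z_3>2\alpha\ge1$ by (7), which is impossible. If there are two, put $u=\tau_1^{t_1}$. Then (7) gives $z_1\ge\alpha/u$ and $z_2\ge\alpha(1+u)$, so
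$$z_1+z_2\ge\alpha(1/u+1+u)\ge3\alpha\ge1+\alpha.$$
With zero, one or two cut agents, we therefore have $\sum_{j\text{ cut}}(1-z_j)\le1-\alpha$.

By convexity, $\psi(z)\le\psi(\alpha)(1-z)/(1-\alpha)$ on $[\alpha,1]$. Hence (6) gives
$$-\log R\le1-\alpha+\psi(\alpha)=-\log\alpha.$$

**Part (b), step 1: the instance.** Put $\zeta=N^{-3}$. Let $w_i^{i+1}=1-\zeta$, and let each of the other $N$ entries of $w_i$ be $\zeta/N$. In scenario $k\in\{1,\dots,N\}$, agents $1,\dots,k$ have $\theta_i=B$ and the others have $\theta_i=0$. Scenario $k$ has probability $(1+1/k)/(N+H_N)$, where $H_N=\sum_{k\le N}1/k$.

Let $A_i^k$ be the expected total allocation of agent $i$ in scenario $k$, and let $e_k=B-\sum_iA_i^k$. The optimum gives $B/k$ to each of the first $k$ agents. Define
$$S_k=-\sum_{i\le k}\log(kA_i^k/B),\qquad r_k=ke_k/B.$$
By Jensen's inequality, the expectation of $-\log R$ in scenario $k$ is at least $S_k$. We may assume that every $S_k$ is finite. The definition of $\psi$ gives
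$$S_k=r_k+\sum_{i\le k}\psi(kA_i^k/B)\ \ge\ r_k\ \ge\ 0.\tag{8}$$

**Step 2: one incentive constraint per scenario.** Let $k\ge2$. Give agent $k$ zero demand through interval $k$ and demand $Bw_k$ afterwards. Let all other agents be as in scenario $k-1$.

If agent $k$ is truthful, the reports through interval $k$ are those of scenario $k-1$. In that scenario, the total demand after interval $k$ is at most $(k-1)\zeta B$. The expected stock after interval $k$, and hence agent $k$'s expected utility, is thus at most $e_{k-1}+(k-1)\zeta B$.

If agent $k$ reports $Bw_k$ throughout, it produces scenario $k$. At most $\zeta B$ of its allocation arrives in the first $k$ intervals, and all the rest is useful. Therefore
$$A_k^k\le\gamma e_{k-1}+\gamma k\zeta B.\tag{9}$$

**Step 3: summing the constraints.** The inequality $\log(y/\alpha)\le y/\alpha-1$ is equivalent to $\psi(y)\ge\log(1/\alpha)-y/\gamma$. Keep only the term $i=k$ of the sum in (8), and apply (9):
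$$S_k\ge\log\frac1\alpha+r_k-r_{k-1}-\frac{r_{k-1}}{k-1}-k^2\zeta .$$
Sum over $k=2,\dots,N$ and add $S_1\ge r_1$. Using $0\le r_k\le S_k$ and $\zeta\sum_kk^2\le1$, we obtain
$$\sum_{k=1}^N\Big(1+\frac1k\Big)S_k\ge(N-1)\log\frac1\alpha-1.$$
Divide by $N+H_N$. Since $\log(1/\alpha)<1$ and $H_N\le1+\log N$,
$$\mathbb E[-\log R]\ge\log\frac1\alpha-\frac{3+\log N}{N}.$$
∎

**Proof of Remark 1.** Let $R_0=\inf_\theta R(\theta)$. Give every agent zero demand in interval 1 and demand $Bw_i$ afterwards. An agent who reports $Bw_i$ throughout stays on schedule and is the only agent with $\hat\theta_i>0$. It therefore receives at least $R_0B$, of which at most $\zeta B$ is useless. So under truthful reporting each of the $N$ agents receives at least $(R_0-\zeta)B/\gamma$. These amounts sum to at most $B$. ∎

### 8.4 Proof of Theorem 4

Put $B'=B/(1+D)$, and define $\hat\theta$ and being on schedule as before, now for demand vectors. If all other agents are on schedule through $t$, give agent $i$ the bundle
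$$w_i^t\,f_i\big(v,\ (x_i^t/w_i^t,\ \hat\theta_{-i})\big),$$
where $v$ denotes the reported valuations. Otherwise give it nothing. On scaled demand the totals are $f(v,\theta)$.

The intervals in which $i$ is served, and the other agents' inputs to $f$, do not depend on the reports of $i$. Scaling allocation and demand together scales utility. So any misreport of valuations and demands gains at most $w_i^t\epsilon$ in interval $t$, and at most $\epsilon$ in total.

For feasibility, let $s$ be the last interval through which everyone is on schedule. At most $(1-\min_j\tau_j^s)B'_m$ of resource $m$ is used through $s$. Afterwards at most one agent $i$ is served, and it receives at most $\tau_i^sB'_m$. The total is at most $(1+D)B'_m=B_m$.

For optimality, let $M=1$ and take a one-shot budget $B'>B/(1+D)$. If $B'>B$, a rule that exhausts $B'$ cannot be reproduced at all. Otherwise choose $i,j,t$ attaining $D>0$, and let $f$ be the serial dictatorship that serves $i$ first and $j$ second. Take $\theta_j=B'$ and all other demands zero. Then $c_i=B'$, and
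$$\operatorname{load}(c)\ge W_j^tB'+\tau_i^tB'=(1+D)B'>B.$$
Theorem 1(b) rules out a truthful counterpart. ∎

### 8.5 Proof of Theorem 5 and Corollary 1

**The mechanism.** Let $X_j^t$ be the cumulative report of agent $j$, and define the nested intervals
$$\Theta_j^t=\{\theta_j\ge0:\ |X_j^r-\theta_jW_j^r|\le\eta\ \text{ for all }r\le t\}.$$
Agent $j$ is now on schedule through $t$ if $\Theta_j^t\ne\emptyset$. In that case put $\hat\theta_j^t=\min\Theta_j^t$. As long as all agents other than $i$ are on schedule, define
$$C_i^0=0,\qquad C_i^t=\max_{1\le r\le t}W_i^rc_i(\hat\theta_{-i}^r).$$
Any two points of $\Theta_j^r$ differ by at most $2\eta/W_j^r$. So for any $\theta_{-i}\in\prod_{j\ne i}\Theta_j^t$,
$$|C_i^r-W_i^rc_i(\theta_{-i})|\le\Delta\quad\text{for all }r\le t.\tag{10}$$

Agent $i$ has a token bucket with capacity $H=3\Delta$, initial content $q^0=H$ and refills $g^t=C_i^t-C_i^{t-1}\ge0$. In interval $t$, set
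$$a_i^t=\min\{x_i^t,\ q^{t-1}+g^t\},\qquad q^t=\min\{H,\ q^{t-1}+g^t-a_i^t\}.$$
Agent $i$ receives nothing once another agent is off schedule.

**Truthfulness.** The refills and the stopping time do not depend on the reports of $i$. Let $A^t$ be its cumulative utility, and put $Z^t=A^t+q^t$. With $x_i$ denoting its true demand, every report satisfies
$$A^t\le\min\{A^{t-1}+x_i^t,\ Z^{t-1}+g^t\},\qquad Z^t\le\min\{A^t+H,\ Z^{t-1}+g^t\}.$$
Truthful reporting gives equality in both. The right-hand sides are monotone, so by induction truthful reporting maximizes both $A^t$ and $Z^t$.

**Feasibility.** Let $s$ be the last interval through which everyone is on schedule. Let $i$ be an agent that is off schedule at $s+1$, or any agent if $s=T$. Let $t\ge s$ be the last interval through which all other agents are on schedule. Choose $\theta_i\in\Theta_i^s$ and $\theta_j\in\Theta_j^t$ for $j\ne i$.

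By (10), each agent $j$ receives through $s$ at most
$$\min\{\theta_jW_j^s+\eta,\ H+C_j^s\}\le W_j^sf_j(\theta)+4\Delta.$$
After $s$ only $i$ is served, and it receives at most
$$H+C_i^t-C_i^s\le\tau_i^sc_i(\theta_{-i})+5\Delta.$$
The total is at most $\operatorname{load}(c)+(4N+5)\Delta\le B$.

**Welfare.** Suppose demand is $\eta$-close to $\theta$, so that nobody goes off schedule. We show by induction that $A^t\ge W_i^tf_i(\theta)-\eta$. If $i$ has never been rationed, then $A^t=X_i^t$ and the claim holds.

Otherwise, let $s\le t$ be the last interval in which $i$ was rationed, and let $r<s$ be the last index before $s$ with $q^r=H$. No tokens overflow between $r$ and $s$, and the bucket is empty after $s$. Hence
$$A^t=A^r+H+(C_i^s-C_i^r)+(X_i^t-X_i^s).$$
By (10) and closeness,
$$A^t\ge A^r+(W_i^t-W_i^r)f_i(\theta)+H-2\Delta-2\eta.$$
Since $H\ge2\Delta+2\eta$, the induction hypothesis at $r$ completes the proof of the theorem.

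**The corollary.** The PF caps are $1$-Lipschitz in $\theta$ and in the budget. If $K\le2$, the proof of Theorem 2 shows that PF with budget $B'$ has load at most $B'$. Apply Theorem 5 with $B'=B-7N\Delta$, or allocate nothing if this is not positive. The shortfall is at most $\eta+7N\Delta\le15N^2\eta/\omega$.

If $K>2$, choose $i,j,t$ attaining $G$. Taking $\theta_j=B$ and all other demands zero gives $c_i=B/2$, so $\operatorname{load}(c)\ge(1+G)B$. Scaled demand is $\eta$-close to its own $\theta$, so Theorem 1(b) applies. ∎
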